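\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem*{lemma}{Lemma}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Stability in the inspecific Oja model without an eigenbasis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hebbian updates can leak from one connection to another. R\u{a}dulescu, Cox and Adams described this leakage in the Oja model by an error matrix $\bE$. Their main result is that the weights stabilize at the leading eigenvector of $\bE\bC$, where $\bC$ is the input covariance, when the learning rate is below the reciprocal of the leading eigenvalue. Their proof and its later versions diagonalize the Jacobian, using eigenvectors of $\bE\bC$ that are orthogonal in an auxiliary inner product. We give a proof of a few lines that needs no orthogonality, eigenbasis or spectral theorem: the Jacobian at a nonzero fixed point is block triangular in \emph{any} basis that begins with that point. The proof also covers singular covariances. The criterion as originally printed omits one inequality. We show that this inequality is automatic in the biological range of the error-onto-all model, and give examples where it is needed. A separate short argument proves convergence from almost every point of an explicit ellipsoid, whose radius cannot be increased.
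\end{abstract}

\section{Introduction}

A neuron can discover structure in its inputs without supervision, by strengthening the connections that are active when it fires. In Oja's model~\cite{Oja}, such Hebbian growth is balanced by a normalizing decay, and the neuron learns the first principal component of its inputs. The model assumes that every update reaches the connection for which it was computed. In experiments, however, potentiation at one synapse affects plasticity at its neighbors~\cite{EB,HS}.

R\u{a}dulescu, Cox and Adams~\cite{RCA} asked what an Oja neuron learns in the presence of this crosstalk. Their answer is a stability criterion, on which their calculations of performance rest: the attracting weight vectors are the suitably normalized leading eigenvectors of the covariance matrix premultiplied by the error matrix.

Here we simplify the proof of that criterion. The Jacobian of the learning rule contains a rank-one term, produced by the normalization. The existing argument sets up enough geometry to show that this term vanishes on all the other eigenvectors. We observe that it need not vanish. It points along the weight vector, and for that reason alone it can move only one eigenvalue. This is the mechanism of a classical theorem of Brauer~\cite{Brauer}; we use the idea directly and do not assume the theorem. The whole proof is in Text~S1. Its relation to earlier studies~\cite{BJ,RA,Rad,TO} is taken up in the Discussion.

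\section{Overview}

A single linear neuron receives a random input $\bx\in\mathbb{R}^n$, $n\ge2$, through weights $\bw$, and responds with $y=\bw^T\bx$. With learning rate $\gamma>0$, Oja's rule changes the weights by $\gamma y(\bx-y\bw)$. Crosstalk redistributes the Hebbian part of this change, replacing $\bx$ by $\bE\bx$ for a real symmetric \emph{error matrix} $\bE$. Averaging over inputs gives the map studied in~\cite{RCA},
\begin{equation}\label{map}
f(\bw)=\bw+\gamma\left[\bE\bC\bw-(\bw^T\bC\bw)\bw\right],
\end{equation}
where $\bC=\langle\bx\bx^T\rangle$ is symmetric and positive semidefinite. The classical model is the case $\bE=\bI$. Like the analysis in~\cite{RCA}, all our statements concern this averaged map.

The \emph{multipliers} of a fixed point $\bw$ are the eigenvalues of the Jacobian $Df_{\bw}$. The fixed point is a \emph{hyperbolic attractor} if all its multipliers have modulus less than one.

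\section{Methods}

We want to find the fixed points of \eqref{map} and decide which of them attract.

\begin{thm}[Stability]\label{main}
Let $\bE$ and $\bC$ be real symmetric matrices, with $\bC$ positive semidefinite.
\begin{enumerate}
\item[(a)] The eigenvalues of $\bE\bC$ are real, and they are nonnegative if $\bE$ is positive semidefinite. List them with algebraic multiplicity as $\lambda_1\ge\dots\ge\lambda_n$.
\item[(b)] A vector $\bw\ne0$ is fixed by $f$ if and only if it is an eigenvector of $\bE\bC$ with eigenvalue $\lambda_{\bw}=\bw^T\bC\bw$. Each eigenline with positive eigenvalue contains exactly two such vectors, opposite to each other.
\item[(c)] Such a fixed point is a hyperbolic attractor if and only if
\[
\text{(i) }\lambda_{\bw}=\lambda_1>\lambda_2,\qquad
\text{(ii) }0<\gamma\lambda_1<1,\qquad
\text{(iii) }\gamma(\lambda_1-\lambda_n)<2.
\]
If $\lambda_n\ge-\lambda_1$, in particular if $\bE$ is positive semidefinite, then (iii) follows from (ii).
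\end{enumerate}
\end{thm}

The method is to examine $Df_{\bw}$ along the line through $\bw$, and then modulo that line. Along the line it is multiplication by $1-2\gamma\lambda_{\bw}$. Modulo the line it agrees with $\bI+\gamma(\bE\bC-\lambda_{\bw}\bI)$. This accounts for all $n$ multipliers (see Text~S1).

In~\cite[Section 3 and Text S1]{RCA}, $\bC$ is positive definite, $\bE$ is symmetric with positive entries, and $\lambda_1$ is positive and simple. The criterion is stated there with (i) and (ii) only. That form is valid for all learning rates exactly when $\lambda_n\ge-\lambda_1$, since otherwise every $\gamma$ in the nonempty interval $[\,2/(\lambda_1-\lambda_n),\,1/\lambda_1)$ satisfies (ii) and violates (iii). Theorem~\ref{main} therefore proves the original statement in every case where it is true, and corrects it in the others.

\subsection{The error matrix}

Two patterns of crosstalk are considered in~\cite{RCA}. Both have a \emph{quality} $Q\in[0,1]$ on the diagonal.

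\begin{enumerate}
\item In the \textbf{nearest neighbor} model, the connections form a cycle and each passes a fraction $(1-Q)/2$ of its update to either neighbor. The eigenvalues of $\bE$ are $Q+(1-Q)\cos(2\pi k/n)$, so $\bE$ is positive semidefinite when $Q\ge1/2$. Specificity is lost at $Q=1/3$.
\item In the \textbf{error-onto-all} model, every off-diagonal entry is $(1-Q)/(n-1)$. The eigenvalues of $\bE$ are $1$ and $(nQ-1)/(n-1)$, so $\bE$ is positive semidefinite throughout the biological range $Q\ge1/n$.
\end{enumerate}

In these semidefinite cases, (i) and (ii) decide stability for every input distribution.

\section{Results}

We first ask which inputs can make (iii) matter when $\bE$ is indefinite. We then turn from stability to convergence.

\subsection{Uncorrelated and positively correlated inputs}

Suppose that $\bE$ and $\bC$ have nonnegative entries. For every odd $k\ge1$,
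\[
0\le\operatorname{tr}\big((\bE\bC)^k\big)\le(n-1)\lambda_1^k+\lambda_n^k .
\]
Hence $-\lambda_n\le(n-1)^{1/k}\lambda_1$, and letting $k\to\infty$ gives the familiar Perron--Frobenius bound $\lambda_n\ge-\lambda_1$. For such inputs the original criterion holds in both error models, at every quality.

\subsection{Negatively correlated inputs}

The matrices
\[
\bE=\frac14\begin{pmatrix}1&3\\3&1\end{pmatrix},\qquad
\bC=\begin{pmatrix}5&-4\\-4&5\end{pmatrix}
\]
satisfy all the hypotheses of~\cite[Text S1]{RCA}. Their product has eigenvalue $1$ on $(1,1)^T$ and $-9/2$ on $(1,-1)^T$. For $\gamma=1/2$, the fixed point $(1,1)^T/\sqrt2$ satisfies (i) and (ii), but has the multiplier $-7/4$.

The same can happen while learning is still partly specific. Take the nearest neighbor model with $n=4$ and $Q=2/5$, and let $\bC=\bI+6\bz\bz^T$ with $\bz=(1,-1,1,-1)^T$. The eigenvalues of $\bE\bC$ are $1,\ 2/5,\ 2/5,\ -5$. For $\gamma=1/2$, the leading fixed points have the multiplier $-2$.

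\subsection{Convergence from distant weights}

The criterion is local. The next result, proved in Text~S2, shows that the leading eigenvector is also reached from far away. It is not needed for Theorem~\ref{main}.

\begin{thm}[Convergence]\label{conv}
Let $\bC$ be positive definite and $\bE$ symmetric. Suppose that $\lambda_1>\lambda_2$, $0<\gamma\lambda_1<1$ and $\gamma(\lambda_1-\lambda_n)<1$. Let $\bw_*$ be either of the two fixed points with eigenvalue $\lambda_1$. If
\[
\bw^T\bC\bw<\lambda_1+\frac1\gamma\qquad\text{and}\qquad\bw_*^T\bC\bw>0,
\]
then the iterates of $\bw$ converge geometrically to $\bw_*$. No orbit starting on the boundary $\bw^T\bC\bw=\lambda_1+1/\gamma$ converges to $\pm\bw_*$.
\end{thm}

When $\bE$ is positive semidefinite, $\gamma(\lambda_1-\lambda_n)\le\gamma\lambda_1$. The theorem then covers every learning rate at which $\bw_*$ is a hyperbolic attractor.

\subsection{Other models and extensions}

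The Lemma of Text~S1 uses no property of $\bE$. It therefore applies to asymmetric crosstalk, where $\bE\bC$ may have complex eigenvalues or fail to be diagonalizable. A nonzero fixed point is then a hyperbolic attractor if and only if $0<\gamma\lambda_{\bw}<1$ and $|1-\gamma(\lambda_{\bw}-\mu)|<1$ for each of the other $n-1$ eigenvalues $\mu$ of $\bE\bC$.

The continuous-time rule $\dot\bw=f(\bw)-\bw$ has Jacobian $Df_{\bw}-\bI$, with eigenvalues $-2\gamma\lambda_{\bw}$ and $-\gamma(\lambda_{\bw}-\mu)$. This gives the criterion of~\cite{RA,Rad} as well.

\section{Discussion}

\subsection{What has been simplified?}

The proof in~\cite{RCA} is repeated for continuous time in~\cite{RA,Rad}, and we know of no simpler published one. After computing the Jacobian, it has three stages:
\begin{enumerate}
\item introduce the inner product $\bv^T\bC\bw$, and show that eigenvectors of $\bE\bC$ with different eigenvalues are orthogonal in it;
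\item complete $\bw$ to a basis of eigenvectors of $\bE\bC$, a step left implicit in~\cite{RCA} and supplied by the spectral theorem in~\cite{RA};
\item apply the Jacobian to each basis vector, using orthogonality to cancel the rank-one term.
\end{enumerate}
Text~S1 drops the first two stages and replaces the third by reading off two diagonal blocks. The only eigenvector used to find the multipliers is $\bw$ itself. Symmetry of $\bE$ enters in one identity, which shows that the eigenvalues are real. The omitted stages are not hidden elsewhere, since the Lemma holds even when $\bC$ defines no inner product and $\bE\bC$ has no eigenbasis.

If $\bE$ is positive definite, one could instead substitute $\bw=\bE^{1/2}\bv$. This turns \eqref{map} into the classical Oja map with covariance $\bE^{1/2}\bC\bE^{1/2}$. That route excludes singular and indefinite $\bE$, and still leaves the classical criterion to be proved. Text~S1 treats the classical and inspecific cases together.

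\subsection{Related work}

Brauer's theorem~\cite[Theorem 27]{Brauer} states that if $\mathbf{A}\bw=\lambda\bw$ with $\bw\neq0$, then adding $\bw\bv^T$ to $\mathbf{A}$ shifts one copy of $\lambda$ by $\bv^T\bw$ and leaves the other eigenvalues unchanged. Proving it by triangular form is standard, and short proofs are given in~\cite{MP,Pet}. Our contribution is to notice that this elementary argument replaces all the geometry in the stability proof.

Botelho and Jamison~\cite{BJ} studied convergence of a learning model with generalized Hebbian synapses before~\cite{RCA}. Tsuzuki and Ohki~\cite{TO} analyzed the continuous-time Oja flow of a general square matrix on the Stiefel manifold. They also isolate the perturbations transverse to an equilibrium, but do so through the Jordan form.

The error-free discrete map was studied by Zufiria~\cite{Zuf} and by Yi, Ye, Lv and Tan~\cite{Yi}. Text~S2 follows the usual plan for such maps, which is to find an invariant region and then follow ratios of coordinates, and we claim no priority for convergence in the error-free case. On the leading eigenline, the dynamics reduce to the cubic map analyzed by Chen, Balasubramanian, Ghosal and Agrawalla~\cite{Chen}, who prove convergence for $\gamma\lambda_1\le1$. What keeps Text~S2 short is the averaging identity \eqref{avg}, which gives both invariance and convergence.

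\section{Conclusions}

Normalization in the Oja rule acts along the weight vector. It shifts all growth rates by the same amount, and its feedback changes only the multiplier in that one direction. This is enough to identify the weights that are stable under crosstalk. In the biological range of the error-onto-all model, a simple positive leading eigenvalue of $\bE\bC$ gives a pair of hyperbolic attractors exactly when $\gamma<1/\lambda_1$.

\section*{Text S1 -- Stability}

\begin{lemma}
Let $\bw\ne0$ satisfy $\bE\bC\bw=\lambda\bw$ with $\lambda=\bw^T\bC\bw$, and let $\lambda,\mu_2,\dots,\mu_n$ be the eigenvalues of $\bE\bC$, with algebraic multiplicity. Then the eigenvalues of $Df_{\bw}$ are
\[
1-2\gamma\lambda\qquad\text{and}\qquad1-\gamma(\lambda-\mu_j),\quad j=2,\dots,n.
\]
\end{lemma}

\begin{proof}
By the product rule,
\[
Df_{\bw}\,\bh=\bh+\gamma(\bE\bC-\lambda\bI)\bh-2\gamma(\bw^T\bC\bh)\,\bw .
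\]
The last term is always a multiple of $\bw$, and it equals $-2\gamma\lambda\bw$ when $\bh=\bw$. So in any basis that begins with $\bw$, the matrices of $\bE\bC$ and $Df_{\bw}$ have the forms
\[
\begin{pmatrix}\lambda&*\\0&\bB\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1-2\gamma\lambda&*\\0&\bI+\gamma(\bB-\lambda\bI)\end{pmatrix}.
\]
The first shows that $\bB$ has eigenvalues $\mu_2,\dots,\mu_n$. The second then gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) Let $\bE\bC\bv=\mu\bv$ with $\mu\ne0$ and $0\ne\bv\in\mathbb{C}^n$. Then $\bC\bv\ne0$, so $\bv^*\bC\bv>0$. Thus $\mu=(\bC\bv)^*\bE(\bC\bv)/(\bv^*\bC\bv)$ is real, and is nonnegative if $\bE$ is positive semidefinite.

(b) By \eqref{map}, $f(\bw)=\bw$ means $\bE\bC\bw=(\bw^T\bC\bw)\bw$. On the line through a real eigenvector $\bv$ with eigenvalue $\mu>0$, the nonzero solutions are $\pm\sqrt{\mu/(\bv^T\bC\bv)}\;\bv$.

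(c) By the Lemma and (a), all multipliers have modulus less than one if and only if $0<\gamma\lambda_{\bw}<1$ and $0<\gamma(\lambda_{\bw}-\mu_j)<2$ for every $j$. These are conditions (i)--(iii). If $\lambda_n\ge-\lambda_1$, then $\gamma(\lambda_1-\lambda_n)\le2\gamma\lambda_1$, so (ii) implies (iii).
\end{proof}

\section*{Text S2 -- Convergence}

\begin{proof}[Proof of Theorem~\ref{conv}]
For this nonlocal statement we do use an eigenbasis. As in~\cite{RA}, $\bE\bC$ is self-adjoint for the inner product $\bv^T\bC\bw$. Choose eigenvectors $\bv_1,\dots,\bv_n$ for $\lambda_1,\dots,\lambda_n$ that are orthonormal in this product, with $\bw_*=\sqrt{\lambda_1}\,\bv_1$. Write $\bw=\gamma^{-1/2}\sum_iu_i\bv_i$, and set
\[
\beta=1+\gamma\lambda_1,\qquad r=\sum_iu_i^2=\gamma\bw^T\bC\bw,\qquad p=\beta-r,\qquad d_i=\gamma(\lambda_1-\lambda_i).
\]
Then $1<\beta<2$, $p<2$ and $0=d_1<d_2\le\dots\le d_n<1$. With a prime denoting the next iterate, \eqref{map} becomes
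\[
u_i'=(p-d_i)u_i .
\]
On the boundary of the ellipsoid $p=0$, so $u_1$ vanishes after one step and stays zero. This proves the last assertion. From now on, assume that $p>0$ and $u_1>0$ initially.

\medskip
\noindent\emph{The orbit reaches $p\ge1/2$.} While $0<p<1/2$, every factor $|p-d_i|$ is at most $\max(1/2,d_n)<1$. So $r$ decreases geometrically, $p$ increases, and $u_1$ stays positive. Since $\beta>1$, we have $p\ge1/2$ after finitely many steps. Count time $t$ from then on.

\medskip
\noindent\emph{The direction converges.} If $p\ge1/2$ and $i\ge2$, then $1-2d_n\le1-d_i/p\le1-d_2/2$. Hence
\[
|p-d_i|\le\kappa p,\qquad\text{where }\kappa=\max(2d_n-1,\ 1-d_2/2)<1 .
\]
It follows that $e=p^2r-r'$ satisfies $0\le e\le4\sum_{i\ge2}u_i^2$. Since $p'=p+r-r'$,
\begin{equation}\label{avg}
p'=(1-\alpha)\,p+\alpha\,\frac1p+e,\qquad\text{where }0\le\alpha=rp\le\frac{\beta^2}{4}<1 .
\end{equation}
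Both $p$ and $1/p$ are at least $1/2$, so $p'\ge1/2$. These estimates therefore hold at all later times. Thus $u_1$ stays positive, and $u_i/u_1=O(\kappa^t)$ for $i\ge2$. As $u_1^2\le r<2$, we also get $u_i=O(\kappa^t)$ for $i\ge2$, and $e=O(\kappa^{2t})$.

\medskip
\noindent\emph{The weights stay away from zero.} The ratios $u_i/u_1$ are bounded, so $r\le Ku_1^2$ for some constant $K$. If $r\le\beta-1$, then $p\ge1$ and $u_1'\ge u_1$. Otherwise $u_1'\ge u_1/2\ge\frac12\sqrt{(\beta-1)/K}$. Hence $u_1$ has a positive lower bound, and so does $\alpha\ge u_1^2/2$. Fix $\delta>0$ such that $\delta\le\alpha\le1-\delta$ at all times.

\medskip
\noindent\emph{The length converges.} By \eqref{avg}, $e\ge0$ and the convexity of $x\mapsto1/x$,
\[
\frac1{p'}\le(1-\alpha)\,\frac1p+\alpha\,p .
\]
Let $P=\max(p,1/p)\ge1$. This average and the one in \eqref{avg} each give weight at least $\delta$ to $1/P\le1$, so both are at most $(1-\delta)P+\delta$. Therefore
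\[
P'-1\le(1-\delta)(P-1)+e .
\]
Since $e$ decays geometrically, so does $P-1$. Thus $p\to1$, $r\to\gamma\lambda_1$ and $u_1\to\sqrt{\gamma\lambda_1}$, all geometrically, and $\bw$ converges geometrically to $\bw_*$.
\end{proof}

\end{document}
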